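# A Short Proof of Ishizaka's Theorem on Too General Atoms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Ishizaka's approach to the inference of logic programs, a machine proposes a clause head by generalizing positive facts, and must then find out whether this head is too general. His main theorem concerns a clause enumerator which is complete for the target model. If the enumerator is finite, his algorithm halts on every too general atom. If it is sufficient, the algorithm converges to a true clause on every other atom. We derive both statements from one observation about the last clause that the algorithm holds. We also shorten his proof that a clause covering a non-empty set of atoms can be given the least generalization of that set as its head.

## 1. Introduction

Model inference, introduced by Shapiro [7], is the task of finding a logic program for an unknown model from the truth values of ground atoms. Ishizaka [2, 3] proposed to compute clause heads by Plotkin's least generalization [6], so that only the bodies need to be searched for. A head obtained in this way may admit no suitable body. His main result, Theorems 10 and 11 of [2], gives conditions on the clause enumerator under which this situation is recognized from the facts. The refutation of whole hypothesis spaces was later studied by Mukouchi and Arikawa [5].

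In this paper we reprove that result (Theorem 6), for the same algorithm and with no additional hypothesis. The proof in [2] consists of a lemma and two arguments, each of which follows the elimination of false clauses along a list. We replace the two elimination arguments by a single observation about one clause, and reduce the lemma to a remark on least elements. No earlier theorem is used in the proof. We also give a shorter proof of Theorem 4 of [2], which justifies the choice of heads (Theorem 3).

The original proof is already short, and the gain is one of economy rather than of method. The two constructions we need, adding a true clause to a correct program and instantiating a clause of a correct program, are Ishizaka's. Arguing from a bounded, non-decreasing index is a standard way to analyze Gold's identification by enumeration [1]. We know of no proof of the result other than Ishizaka's. Our comparisons refer to [2], since we have seen only the abstract of the journal version [3].

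## 2. Generalization and Covering

Fix a first order language with finitely many predicate and function symbols, and let $B_L$ be its Herbrand base. A *model* is a subset of $B_L$. An *enumeration* of a model $M$ is an infinite sequence of *facts* $\langle F,V\rangle$, where $V$ is the truth value of the ground atom $F$ in $M$, and in which every ground atom appears. All clauses are definite, and a *program* is a finite set of clauses. The definitions below are those of [2].

For atoms $A$ and $B$, write $A\le B$ if $A\theta=B$ for some substitution $\theta$.

**Definition 1:** An atom $H$ is a *generalization* of a set $K$ of atoms if $H\le B$ for all $B\in K$. It is a *least generalization* if, in addition, $A\le H$ for every generalization $A$ of $K$.

**Definition 2:** A clause $C=(A\leftarrow B_1,\dots,B_n)$ *covers* a ground atom $\alpha$ in $M$ if some substitution $\sigma$ satisfies $A\sigma=\alpha$ and $B_1\sigma,\dots,B_n\sigma\in M$. The set of atoms so covered is $M_C$. The clause is *true* in $M$ if $M_C\subseteq M$. A program is true in $M$ if all its clauses are.

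By composing substitutions we have, for every $\theta$,

$$S\subseteq M\quad\Longrightarrow\quad S_{C\theta}\subseteq M_C. \tag{a}$$

The *least Herbrand model* $M(P)$ of a program $P$ is the intersection of all models in which $P$ is true. An atom covered by a clause of $P$ in this intersection is covered in each of those models, and so belongs to each. Thus $P$ is true in $M(P)$, and $M(P)$ is the least model with this property.

## 3. The Choice of a Clause Head

This section explains why least generalizations may be used as heads. Section 4 does not depend on it. A related specialization of program clauses is studied in [4].

Plotkin [6] proved that every finite non-empty set of atoms with a common predicate symbol has a least generalization. The same follows for an infinite set $K$ of this kind. Indeed, a fixed $\alpha\in K$ has only finitely many generalizations up to renaming. For each one that does not generalize $K$, choose a member of $K$ which shows this. Together with $\alpha$, the chosen atoms form a finite set with the same generalizations as $K$.

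**Theorem 3 (Ishizaka):** Let $M$ be a model and $C$ a clause with $M_C\neq\emptyset$. Then $C$ has an instance $C'$ such that $M_{C'}=M_C$ and the head of $C'$ is a least generalization of $M_C$.

**Proof:** Let $A$ be the head of $C$, and let $H$ be a least generalization of $M_C$ sharing no variable with $C$. Since $A$ generalizes $M_C$, we have $A\theta=H$ for some $\theta$ moving only variables of $A$. Put $C'=C\theta$. By (a), $M_{C'}\subseteq M_C$.

Conversely, let $C$ cover $\alpha$ in $M$ by means of $\sigma$. Redefine $\sigma$ on the variables of $H$ so that $H\sigma=\alpha$. This does not change $C\sigma$. Now $A\theta\sigma=A\sigma$, so $\theta\sigma$ and $\sigma$ agree on the variables of $A$. They agree on all other variables because $\theta$ fixes them. Hence $C'\sigma=C\sigma$, and $C'$ covers $\alpha$ in $M$. ■

One substitution $\sigma$ here does the work of the three substitutions $\sigma,\eta,\eta'$ in [2].

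Note that $H$ must be renamed apart from the whole clause, whereas [2] asks this only for the head. For example, take $C=(p(X)\leftarrow q(X,Y))$ and $M=\{q(a,c),q(b,c)\}$. The choice $H=p(Y)$ gives the clause $p(Y)\leftarrow q(Y,Y)$, which covers nothing.

## 4. Detection of Too General Atoms

A *clause enumerator* $CE$ assigns to each atom $A$ a list $CE(A)_1,CE(A)_2,\dots$ of clauses with head $A$. We also write $CE(A)$ for the set of these clauses. Let $CE_M$ be the set of programs $P\subseteq\bigcup_A CE(A)$ with $M(P)=M$.

**Definition 4:** The enumerator $CE$ is

1. *finite* if every list $CE(A)$ is finite;
2. *sufficient* if $C\theta\in CE(A\theta)$ whenever $C\in CE(A)$ and $\theta$ moves only variables of $A$;
3. *complete* for $M$ if $CE_M\neq\emptyset$.

**Definition 5:** Let $CE$ be complete for $M$. An atom $A$ is *too general* for $CE_M$ if no clause $C$ of any program in $CE_M$ satisfies $head(C)\le A$.

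The following is Algorithm 2 of [2]. As there, the end of a finite list is taken to be recognizable. If $CE(A)$ is empty, the algorithm is understood to report "$A$ is too general" and halt at once. We omit the empty clause which [2] initially places in $S_{False}$, since it is never covered.

```
Input: an atom A and an enumeration of a model M.

i := 1;  S_True := {};  S_False := {};
repeat
    read a fact <F,V> and add F to S_V;
    while CE(A)_i covers a member of S_False in S_True do
        i := i + 1;
        if there is no clause CE(A)_i then
            output "A is too general" and halt;
    output CE(A)_i
forever
```

**Algorithm 1**

At all times $S_{True}\subseteq M$ and $S_{False}\cap M=\emptyset$.

**Theorem 6 (Ishizaka):** Let $CE$ be complete for a model $M$, and run Algorithm 1 on an atom $A$ and any enumeration of $M$.

1. If $CE$ is finite and $A$ is too general for $CE_M$, then the algorithm halts with output "$A$ is too general".
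2. If $CE$ is sufficient and $A$ is not too general for $CE_M$, then the algorithm never halts, and its outputs converge to a clause true in $M$.

**Proof:** Both parts rest on the following observation.

> $(*)$ If the algorithm never halts and $i$ is bounded, then its outputs converge to a clause $D\in CE(A)$ which is true in $M$.

Indeed, $i$ never decreases, so it reaches a final value. Let $D$ be the clause with that index. If $D$ covered some $\alpha\notin M$ in $M$, then $\alpha$ and the finitely many body atoms involved would eventually all have been read, and $i$ would increase again. This proves $(*)$.

(1) Suppose that the algorithm never halts. Then $i$ is bounded by the length of $CE(A)$, so $(*)$ gives a clause $D$. Take $P\in CE_M$. Since $M$ is the least model in which $P$ is true, and $D$ is true in $M$, it is also the least model in which $P\cup\{D\}$ is true. Thus $P\cup\{D\}\in CE_M$. As $head(D)=A$, the atom $A$ is not too general, a contradiction.

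(2) Take $C\in P\in CE_M$ and $\theta$ with $head(C)\theta=A$, where $\theta$ moves only variables of $head(C)$. Since $C\in CE(head(C))$, sufficiency gives $C\theta=CE(A)_k$ for some $k$. By (a), at all times

$$(S_{True})_{C\theta}\subseteq M_C\subseteq M,$$

so $C\theta$ never covers a member of $S_{False}$ in $S_{True}$. Hence $i$ never passes $k$, the algorithm never halts, and $(*)$ applies. ■

Parts (1) and (2) are Theorems 10 and 11 of [2]. In particular, for an enumerator that is finite, sufficient and complete for $M$, the algorithm halts exactly on the atoms that are too general for $CE_M$.

## 5. Concluding Remarks

In the proof above, finiteness and sufficiency play the same role: each bounds the index $i$. Finiteness does so by the end of the list, and is needed only for the one list $CE(A)$. Sufficiency does so by supplying a clause that cannot be rejected. We close with two examples showing that neither hypothesis can simply be dropped.

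**(1) Finiteness**

Let the language have a constant $0$, a unary function symbol $s$ and unary predicates $p,q$. Let $M$ consist of all ground $q$-atoms. For every term $t$, let $CE(q(t))$ consist of the unit clause $q(t)$, and let $CE(p(t))$ list the clauses $p(t)\leftarrow q(s^n(0))$ for $n\ge0$.

This enumerator is sufficient, and the program $\{q(X)\}$ shows that it is complete for $M$. Every listed clause with a $p$-head is false in $M$, so $p(0)$ is too general. But its list is infinite, and the algorithm never halts.

**(2) Sufficiency**

Let the language have constants $a,b$ and one unary predicate $p$, and let $M=\{p(a)\}$. Let $CE(A)$ consist of the unit clause $A$ if $A$ is ground, and of $A\leftarrow A$ otherwise.

This enumerator is finite. The program $\{p(a),\ p(X)\leftarrow p(X)\}$ shows that it is complete for $M$ and that $p(b)$ is not too general. Nevertheless, on input $p(b)$ the algorithm halts as soon as it reads that $p(b)$ is false.
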